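# The Exact Benefit of Structure Regularization Decoding: Sharp Sample Size Thresholds in a Gaussian Sequence Labeling Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure regularization (SR) decoding, proposed by Sun et al., adds the scores of a simple tagger to those of a separately trained complex one. We determine how much this can help on a task with independent uniform tags from a set of size $q$, and Gaussian features that depend on the last $k$ tags. Both taggers are trained by class means. The dimension tends to infinity in proportion to the sample size, and then $k$ and the sentence length grow. Let $H$ be the entropy of a tag given its unigram evidence, and assume that the $k$-gram signal exceeds $2H$.

There is an explicit critical sample size. Below it, no learning algorithm has a lower limiting error than the unigram model. Above it, SR decoding with one explicit weight has vanishing error. The complex model alone tests worse than the unigram model up to a second, larger sample size, even under $L_1$ or $L_2$ regularization. The ratio of the two sizes is less than $(\ln q)/H$, and this bound is sharp. For sentences of superlinear and subexponential length in $k$, pruning to the best few tags destroys the gain. Pruning whole $k$-grams preserves it, and the number that must be kept per position is $e^{k(H+o(1))}$.

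## 1. Introduction

Structured prediction models for natural language differ in how many output tags they score together. A larger scope captures more dependencies, but leaves fewer training examples for each combination of tags.

Sun et al. [1] report that taggers which predict longer tag $k$-grams are often less accurate. Their remedy, SR decoding, trains a simple model as well and adds the scores at test time. On chunking, their first-order model has an F1 score of 93.97 and their third-order model has 92.50. With SR decoding, the third-order model reaches 95.23.

Their analysis, following [2], gives a generalization upper bound for a different procedure, which cuts training samples into disjoint pieces. It does not say how large the gain of the decoder can be, or whether another method could gain more. It also leaves unproved their claim that weight regularization is no substitute.

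We answer these questions exactly for a family of Gaussian tagging tasks, in the limit of high dimension followed by high order and long sentences. The starting observation is that a complex model which learns a separate weight vector for each $k$-gram makes independent estimation errors on different $k$-grams. The decoder can then find a wrong tag sequence that collects a large amount of noise. The true sequence wins only if the learned signal outweighs the entropy of its competitors. A properly weighted simple model reduces this entropy from as much as $\ln q$ per position to $H$.

Our contributions are two-fold:

- **Limits.** Below an explicit sample size, no algorithm improves on the simple model in the limit. Consequently, no algorithm reduces the sample size that the complex model needs by a factor of $(\ln q)/H$ or more.
- **Attainment.** We compute the limiting error of SR decoding for every mixing weight, away from its threshold. One weight attains the lower bound, including its constant, and its saving approaches $(\ln q)/H$ as the $k$-gram signal grows. We also show that coordinate-wise weight regularization gives none of this saving, and we determine how far the decoder can be pruned.

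Section 2 defines the task and the decoder, and Section 3 states the results. Section 4 gives examples. Related work and conclusions follow in Sections 5 and 6. The proofs are in the appendices.

## 2. Structure Regularization Decoding

### 2.1. The Sequence Labeling Task

Fix a tag set $[q]$ with $q\ge2$, an order $k\ge2$, a sentence length $n$, and signal strengths $s,\beta>0$. We call $z\in[q]^k$ a *window* and write $\ell(z)$ for its last tag.

A task is generated by drawing independent vectors $\mathbf a_y,\mathbf b_z\sim N(0,I_d/d)$ for all tags $y$ and windows $z$, and setting
$$\boldsymbol\mu_z=\sqrt s\,\mathbf a_{\ell(z)}+\sqrt\beta\,\mathbf b_z .$$
The first term is the simple structure and the second is the complex structure. Neither is known to the learner.

A sentence has independent uniform tags $Y_{2-k},\dots,Y_n$. Its windows are $Z_t=(Y_{t-k+1},\dots,Y_t)$, and its features are
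$$\mathbf x_t=\boldsymbol\mu_{Z_t}+\boldsymbol\varepsilon_t,\qquad t=1,\dots,n,$$
with independent $\boldsymbol\varepsilon_t\sim N(0,I_d)$. The *context tags* $Y_{2-k},\dots,Y_0$ are part of the input, and $Y_1,\dots,Y_n$ are to be predicted. For a candidate sequence $y$, extended by the context, $y_{(t)}$ denotes the window ending at $t$.

The training set has $m=\lceil\gamma dq^k/n\rceil$ independent labeled sentences. Thus $\gamma>0$ is the number of training tokens per weight of the complex model.

### 2.2. The Models and the Decoder

Let $\bar{\mathbf x}_y$ and $\bar{\mathbf x}_z$ be the averages of the training features with tag $y$ and with window $z$, respectively. An empty average is zero. The simple and complex models assign the Gaussian scores
$$f_t(y)=\langle\bar{\mathbf x}_y,\mathbf x_t\rangle-\tfrac12\|\bar{\mathbf x}_y\|^2,\qquad g_t(z)=\langle\bar{\mathbf x}_z,\mathbf x_t\rangle-\tfrac12\|\bar{\mathbf x}_z\|^2 .$$
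Up to normalization, these are the estimated log-probabilities of a tag and of a window given $\mathbf x_t$. SR decoding with weight $\lambda\in[0,1]$ returns
$$\hat y=\arg\max_y\sum_{t=1}^n\big[\lambda f_t(y_t)+(1-\lambda)g_t(y_{(t)})\big].\tag{1}$$
This is the weighted two-model form of the method in [1]. The weights $\lambda=1$ and $\lambda=0$ give the simple model and the complex model alone.

## 3. Theoretical Analysis: Sample Size vs. Overfitting Risk

### 3.1. Problem Settings

A *learner* is any possibly randomized map from a training set and one test input to a tag sequence. Its *risk* is the expected fraction of wrong tags, averaged over the task, the training set and the test sentence.

We fix $q,s,\beta,\gamma$. We write $R_{k,n}(\lambda)$ for the limit of the risk of (1) as $d\to\infty$. A *limiting* risk is a further limit as $\min(k,n)\to\infty$. The letters $A,c$ denote positive constants that do not depend on $k$ or $n$.

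The results are expressed through a problem with a single position. Let $Y$ be uniform on $[q]$, let $\eta\sim N(0,I_q)$ be independent of it, and put
$$U(y)=s\,1[y=Y]+\sqrt s\,\eta(y),\qquad \pi_\tau=\operatorname{softmax}(\tau U).$$
Then $\pi_1$ is the posterior of $Y$ given $U$. Define
$$C(\tau)=\mathbb E[-\ln\pi_\tau(Y)],\qquad \mathrm{Err}(\tau)=\mathbb E[1-\pi_\tau(Y)],$$
$$H=C(1),\qquad R_1=\mathbb E\big[1-\max_y\pi_1(y)\big].$$

The function $C$ is convex, $C(0)=\ln q$, and $C(\tau)>H>0$ for $\tau\ne1$. The number $R_1$ is the Bayes error given $U$. The number $\mathrm{Err}(\tau)$ is the error of sampling from $\pi_\tau$. Since this rule gives positive probability to suboptimal tags, $\mathrm{Err}(\tau)>R_1$.

**We assume $\beta>2H$ throughout**, and put
$$\sigma^2=\beta+\frac1\gamma,\qquad \rho=\frac{\beta^2}{\sigma^2},\qquad \gamma^*=\frac{2H}{\beta(\beta-2H)} .$$
The condition $\gamma<\gamma^*$ is equivalent to $\rho/2<H$.

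### 3.2. A Lower Bound for All Learners

**Theorem 1 (Risk vs. sample size).** *If $\gamma<\gamma^*$, then every learner satisfies*
$$\liminf_{d\to\infty}\ \mathrm{risk}\ \ge\ R_1-A\sqrt{1/n+e^{-ck}} .$$
*This holds even if the learner is given the vectors $\mathbf a_y$.*

The proof is given in Appendix A.

Below $\gamma^*$, the complex structure therefore contributes nothing to the limiting accuracy. The bound covers joint training, sample splitting, combinations of all orders, and neural models.

### 3.3. The Exact Risk of SR Decoding

For $0\le\lambda<1$ and $\theta=1-\lambda$, define
$$\Sigma_\lambda=\sup_{\tau>0}\frac{2\big(\tau\theta\beta-C(\tau)\big)}{\tau^2\theta^2},\qquad \gamma_\lambda=\frac1{\Sigma_\lambda-\beta},\tag{2}$$
with $\gamma_\lambda=\infty$ if $\Sigma_\lambda\le\beta$.

**Theorem 2 (Risk vs. mixing weight).** *The simple model has limiting risk $R_1$. For $0\le\lambda<1$, the following hold.*

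1. *If $\gamma>\gamma_\lambda$, then $R_{k,n}(\lambda)\le A(1/n+e^{-ck})$.*
2. *If $\gamma<\gamma_\lambda$, then the limiting risk is $\mathrm{Err}(\tau_*)>R_1$, where $\tau_*$ is the unique minimizer of $C(\tau)/\tau+\tau\theta^2\sigma^2/2$ over $\tau>0$.*
3. *We have $\gamma_\lambda\ge\gamma^*$, with equality exactly at $\lambda^*=1-2H/\beta$.*

The proof is given in Appendix A.

By Theorems 1 and 2, SR decoding attains the best possible limiting risk at every $\gamma\ne\gamma^*$. It suffices to use $\lambda=1$ below the threshold and $\lambda^*$ above it.

### 3.4. Weight Regularization

Let $\phi:\mathbb R\to\mathbb R$ be a fixed odd, nondecreasing, Lipschitz function that is not identically zero. The *$\phi$-regularized complex model* replaces $\bar{\mathbf x}_z$ in $g$ by
$$\mathbf w_z=d^{-1/2}\phi(\sqrt d\,\bar{\mathbf x}_z),$$
where $\phi$ acts on each coordinate. For example, $\phi(u)=\operatorname{sign}(u)(|u|-\kappa_1)_+/(1+\kappa_2)$ with $\kappa_1,\kappa_2\ge0$ gives the minimizer of
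$$\tfrac12\|\mathbf w-\bar{\mathbf x}_z\|^2+\kappa_1d^{-1/2}\|\mathbf w\|_1+\tfrac{\kappa_2}2\|\mathbf w\|^2 .$$

**Theorem 3 (Overfitting vs. weight regularization).** *For every $\gamma$, the unregularized complex model has limiting expected training error zero. If $\gamma<\gamma_0$, then every $\phi$-regularized complex model has limiting test risk strictly greater than $R_1$.*

The proof is given in Appendix A.

For $\gamma<\gamma_0$, the limiting generalization gap of the complex model is thus exactly $\mathrm{Err}(\tau_*)$.

### 3.5. Reduction of the Sample Size

The complex model needs $\gamma_0$ tokens per weight to reach vanishing risk, and the best learner needs $\gamma^*$.

**Theorem 4 (The largest possible saving).** *For all $q\ge2$, $s>0$ and $\beta>2H$,*
$$1<\frac{\gamma_0}{\gamma^*}<\frac{\ln q}{H}.$$
*For fixed $q$ and $s$, the ratio tends to $(\ln q)/H$ as $\beta\to\infty$.*

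The proof is given in Appendix A.

### 3.6. Pruning

A pruned decoder maximizes (1) subject to $y_{(t)}\in\mathcal L_t$ for all $t$. Each list $\mathcal L_t$ consists of windows consistent with the context. We consider two rules.

- *Tag pruning* keeps the windows whose non-context tags are all among the $L$ best under $f$ at their positions. Sun et al. use this rule with $L=5$.
- *Window pruning* keeps the $M\ge1$ windows with the largest sum of $f$-scores over their non-context tags. It keeps all windows if there are fewer than $M$.

Both rules retain the output of the simple model, so the decoder is well defined.

**Theorem 5 (Risk vs. pruning).** *Fix $0\le\lambda<1$ and $\epsilon>0$. After $d\to\infty$, let $k\to\infty$ with $n/k\to\infty$ and $\ln n=o(k)$.*

1. *Under tag pruning with $L<q$, or window pruning with $M\le e^{k(H-\epsilon)}$, the lower limit of the risk is at least $R_1$, for every fixed $\gamma$.*
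2. *Under window pruning with $M\ge e^{k(H+\epsilon)}$, the risk tends to zero whenever $\gamma>\gamma_\lambda$.*

The proof is given in Appendix B.

## 4. Examples

The interval $\gamma^*<\gamma<\gamma_0$ is never empty. In it, the three methods are ordered as in the chunking experiment of [1]. The table gives their limiting risks.

| Method | $\gamma<\gamma^*$ | $\gamma^*<\gamma<\gamma_0$ | $\gamma>\gamma_0$ |
|---|---|---|---|
| Simple model | $R_1$ | $R_1$ | $R_1$ |
| Complex model | $>R_1$ | $>R_1$ | $0$ |
| SR decoding, best weight | $R_1$ | $0$ | $0$ |
| Best possible learner | $R_1$ | $0$ | $0$ |

The differences can be as large as possible.

**Corollary 6 (From guessing to vanishing error).** *Fix $q$, $s$ and $\epsilon>0$. For all sufficiently large $\beta$ and all $\gamma\in(\gamma^*,\gamma_0)$, the complex model has limiting training error $0$ and limiting test risk at least $1-1/q-\epsilon$. SR decoding with weight $\lambda^*$ has limiting risk $0$.*

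Since $R_1\to1-1/q$ as $s\to0$, both models can be arbitrarily close to random guessing while their combination has vanishing error.

At the other extreme, take $q=23$ and choose $s$ so that $R_1=0.04$. Fano's inequality gives $H<0.292$. For large $\beta$, SR decoding then needs less than a tenth of the data that the complex model needs. In the regime of Theorem 5, keeping $1.34^k$ windows per position preserves the gain, whereas keeping the $5^k$ windows selected by top-5 tag pruning loses all of it.

## 5. Related Work

Generalization upper bounds for structured prediction use stability [1, 2, 3] or complexity measures of factor graphs [4, 5]. Bello et al. [6] prove minimax lower bounds, up to constants, for models with unary and pairwise factors. These results do not determine the gain from combining separately trained models.

Such combinations also appear in logarithmic opinion pools [7] and feature bagging [8]. Lember and Koloydenko [9] study decoders that mix marginal and joint scores when the model is known. Zhang and Weinberger [10] study high-dimensional mean estimation for two-state Gaussian hidden Markov models.

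The mathematically closest work is in coding theory and statistical physics. Our limiting score array is an orthogonal trellis code with side information. Its recovery condition, capacity greater than conditional entropy, is classical [11, 12]. Formula (2) has the form of a generalized mutual information for a mismatched decoder [13]. Lemma 9(1) adapts the error-event argument of Viterbi [11] and Gallager [14], and we claim no novelty for that argument. Lemma 8 uses ideas from strong converses [15] and channel resolvability [16].

The expression $\min F$ in Lemma 9 is a version of the directed polymer formula of Derrida and Spohn [17]. Kim and Lamacraft [18] find a recovery transition for a planted polymer on a tree. Niles-Weed and Zadik [19] relate all-or-nothing transitions in Gaussian models to the divergence from pure noise, which is also the quantity we control. Transferring a conclusion from a planted model to an unplanted one is a known technique [20].

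To our knowledge, the new results are the sample thresholds for the trained taggers, the optimality of SR decoding among all learners, its exact error below threshold, the sharp factor $(\ln q)/H$, and the consequences for regularization and pruning.

## 6. Conclusions

In the Gaussian task studied here, SR decoding with a suitable weight is asymptotically optimal. The largest factor by which it can reduce the required data is the entropy of a tag divided by the entropy that remains after the simple evidence is seen.

The results assume independent uniform tags and take the dimension to infinity before the order. The exact risks concern class-mean training. We do not treat the thresholds themselves, dependent tags, or parsing, and we make no numerical prediction for third-order LSTMs.

## Appendix A. Proof

We condition throughout on the context tags of the sentence being decoded. The symbols $\eta_t(y)$ and $\xi_t(z)$ denote independent standard normal variables, independent of the tags. We write $Q$ for a standard Gaussian law, $D$ for Kullback–Leibler divergence, and $K=q^{k-1}$.

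We use two standard facts.

**Gaussian concentration** [21]. A $b$-Lipschitz function $\Phi$ is sub-Gaussian under $Q$ with variance proxy $b^2$. By the variational formula for $D$, every law $P$ then satisfies
$$\mathbb E_P\Phi-\mathbb E_Q\Phi\le b\sqrt{2D(P\|Q)} .\tag{3}$$
Also, the expected maximum of $N$ centered sub-Gaussian variables with variance proxy $v$ is at most $\sqrt{2v\ln N}$.

**Value of an observation.** Suppose that the tags are independent given $W$, and let $O$ be a further observation. Subadditivity of entropy gives, for every set $J$ of positions,
$$\sum_{t\in J}I(Y_t;O\mid W)\le I(Y_J;O\mid W).\tag{4}$$
The largest posterior probability of a tag changes by at most the total variation distance between the posteriors. Pinsker's and Jensen's inequalities therefore give
$$\text{Bayes risk given }(W,O)\ \ge\ \text{Bayes risk given }W-\sqrt{\frac1{2n}\sum_tI(Y_t;O\mid W)} .\tag{5}$$

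### A.1. Lemmas

Define
$$U_t(y)=s\,1[y=Y_t]+\sqrt s\,\eta_t(y),\qquad G_t(z)=\sqrt\rho\,1[z=Z_t]+\xi_t(z),$$
and let $\bar G_t(y)=K^{-1}\sum_{z:\ell(z)=y}G_t(z)$.

**Lemma 7 (High-dimensional limit).** *Fix $k,n$ and let $d\to\infty$.*

1. *Jointly with the test tags, and up to additive constants that do not affect decoding, the scores converge in distribution to*
$$f_t(y)=U_t(y)+\sigma\bar G_t(y),\qquad g_t(z)=U_t(\ell(z))+\sigma G_t(z).\tag{6}$$
2. *The optimal risk of a learner that is given the $\mathbf a_y$ converges to the Bayes risk given $(U,G)$.*

**Proof.** (1) Let $N_z$ be the training count of $z$. By the law of large numbers, $N_z/d\to\gamma$ in probability. On the event that all counts are positive, write
$$\mathbf r_z:=\bar{\mathbf x}_z-\sqrt s\,\mathbf a_{\ell(z)}=\sqrt\beta\,\mathbf b_z+N_z^{-1/2}\boldsymbol\zeta_z ,$$
where the $\boldsymbol\zeta_z\sim N(0,I_d)$ are independent of each other, the task and the counts. The Gram matrix of the vectors $\mathbf a_y$ and $\mathbf r_z/\sigma$ tends to the identity. Moreover,
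$$\langle\mathbf a_y,\boldsymbol\mu_z\rangle\to\sqrt s\,1[y=\ell(z)],\qquad \langle\mathbf r_z,\boldsymbol\mu_{z'}\rangle\to\beta\,1[z=z'] .$$
The test noise is Gaussian and independent of these vectors. Hence, jointly over all indices,
$$\big(\sqrt s\langle\mathbf a_y,\mathbf x_t\rangle,\ \langle\mathbf r_z,\mathbf x_t\rangle/\sigma\big)\ \Rightarrow\ \big(U_t(y),G_t(z)\big).\tag{7}$$
The vector $\bar{\mathbf x}_y$ is an average of the $\bar{\mathbf x}_z$ with $\ell(z)=y$, with weights tending to $1/K$. Finally, $\|\bar{\mathbf x}_z\|^2\to s+\sigma^2$ and $\|\bar{\mathbf x}_y\|^2\to s+\sigma^2/K$. This proves (6).

(2) Given the training set and the $\mathbf a_y$, the vectors $\sqrt\beta\,\mathbf b_z$ are independent with laws
$$N\big(\theta_z\mathbf r_z,\ \beta(1-\theta_z)I_d/d\big),\qquad \theta_z=\frac{\beta}{\beta+d/N_z}\to\frac\beta{\sigma^2}.$$
Under a candidate sequence $y$, the $n\times d$ test matrix $\mathbf X$ is therefore Gaussian. Its mean $\mathbf M_y$ has rows $\sqrt s\,\mathbf a_{y_t}+\theta_{y_{(t)}}\mathbf r_{y_{(t)}}$. Its columns are independent with covariance $I_n+\Gamma_y$, where $\|\Gamma_y\|\le n\beta/d$. This matrix accounts for repeated windows.

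Put $\mathbf S_y=(\mathbf X-\mathbf M_y)(\mathbf X-\mathbf M_y)^\top$. Under the true law, $\mathbf X-\mathbf M_y$ is the test noise plus a matrix of norm $O_P(1)$, so $\mathbf S_y=dI_n+O_P(\sqrt d)$. Up to a constant, the log-likelihood of $y$ is
$$-\tfrac d2\ln\det(I_n+\Gamma_y)-\tfrac12\operatorname{tr}\big[(I_n+\Gamma_y)^{-1}\mathbf S_y\big]=-\tfrac12\operatorname{tr}\mathbf S_y+O_P(d^{-1/2}),$$
because the terms $\mp\frac d2\operatorname{tr}\Gamma_y$ cancel.

Every row of $\mathbf M_y$ has squared norm tending to $s+\rho$. By (7), the posterior over the finitely many sequences converges in distribution to the one proportional to
$$\exp\sum_t\big[U_t(y_t)+\sqrt\rho\,G_t(y_{(t)})\big].$$
This is the posterior given $(U,G)$. The Bayes risk is the expectation of a bounded continuous function of the posterior, so it converges too. ∎

The next lemma says that a weakly marked path is almost invisible. We use it both for the lower bound and to show that the decoder finds wrong paths with high scores.

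**Lemma 8 (Weak paths resemble noise).** *Let $(Y_t,W_t)$, $1\le t\le n$, be i.i.d. pairs with a fixed law, where $Y_t\in[q]$ need not be uniform. Let $h$ be the conditional entropy of $Y_1$ given $W_1$. Put $G_t(z)=r\,1[z=Z_t]+\xi_t(z)$, with $\xi$ independent of the pairs. If $r^2/2<h$, then*
$$\mathbb E\,D(P_{G\mid W}\|Q)\le A(1+ne^{-ck}).$$

**Proof.** Fix $t$ and let $j=\min(t,k)$. Let $\mathcal F_t$ be generated by $W$, $Y_{\le t-j}$ and $G_{<t}$. The chain rule and the convexity of $D$ give
$$\mathbb E\,D(P_{G\mid W}\|Q)\le\sum_t\mathbb E\,D(P_{G_t\mid\mathcal F_t}\|Q).$$
Let $p$ be the posterior of $Z_t$ given $\mathcal F_t$. The conditional law of $G_t$ is a mixture of coordinate shifts of $Q$. Its $\chi^2$-divergence from $Q$ is $(e^{r^2}-1)\sum_zp(z)^2$. Since $D\le\chi^2$, the $t$-th term is at most $(e^{r^2}-1)\,\mathbb E\,p(Z_t)$.

The window $Z_t$ contains $Y_{t-j+1},\dots,Y_{t-1}$. Hence $p(Z_t)$ is at most the posterior probability of these $j-1$ true tags. By Bayes' rule this probability is $e^X/\Lambda$, where
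$$X=\sum_{i=t-j+1}^{t-1}\Big(\ln P(Y_i\mid W_i)+\frac{r^2}2+r\,\xi_i(Z_i)\Big).$$
Here $\Lambda$ is the likelihood ratio of $(G_{t-j+1},\dots,G_{t-1})$ with respect to $Q$, given $W$ and $Y_{\le t-j}$. In particular, $\mathbb E\Lambda^{-1}=1$.

For $0<\kappa<1$, the inequality $p\le p^\kappa$ and Hölder's inequality give
$$\mathbb E\,p(Z_t)\le\mathbb E\big[e^{\kappa X}\Lambda^{-\kappa}\big]\le\big(\mathbb E\,e^{\kappa X/(1-\kappa)}\big)^{1-\kappa}.$$
The summands of $X$ are i.i.d., have mean $r^2/2-h<0$, and have finite positive exponential moments. For small $\kappa$, the right side is therefore at most $e^{-c(j-1)}$. Summing over $t$ proves the lemma. ∎

We now study maximization over an array of the form
$$S_t(z)=V_t(\ell(z))+u_2\,1[z=Z_t]+v_2\,\xi_t(z),\qquad V_t(y)=u_1\,1[y=Y_t]+v_1\,\eta_t(y),\tag{8}$$
with positive parameters $u_1,v_1,u_2,v_2$ and uniform tags. Define $C_V$ and $\mathrm{Err}_V$ as in Section 3.1, with $V_1$ in place of $U$. Put
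$$F(\tau)=\frac{C_V(\tau)}\tau+\frac{\tau v_2^2}2,\qquad h(\tau)=C_V(\tau)-\tau C_V'(\tau).$$
The function $h$ is the expected entropy of $\operatorname{softmax}(\tau V_1)$. It is nonincreasing, since $h'=-\tau C_V''$, and $h(0)=\ln q$. As $F'(\tau)=v_2^2/2-h(\tau)/\tau^2$, the function $F$ has a unique minimizer $\tau_*$, characterized by
$$h(\tau_*)=\tau_*^2v_2^2/2.\tag{9}$$

**Lemma 9 (Error of the best path).** *Let $\hat y$ maximize $\sum_tS_t(y_{(t)})$.*

1. *If $F(\tau_*)<u_2$, then its risk is at most $A(1/n+e^{-ck})$, uniformly over a neighborhood of the parameters.*
2. *If $F(\tau_*)>u_2$, then its risk tends to $\mathrm{Err}_V(\tau_*)$ as $\min(k,n)\to\infty$. The same holds if the parameters depend on $k$ and converge to the given ones.*

**Proof.** Subtract $V_t(Y_t)$ from all scores at position $t$, which does not change $\hat y$. The true window then has score $T_t=u_2+v_2\xi_t(Z_t)$. For real $\delta$, put
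$$B_t^\delta=\frac1{\tau_*}\ln\sum_ye^{\tau_*(V_t(y)-V_t(Y_t)+\delta1[y\ne Y_t])}+\frac{\tau_*v_2^2}2,\qquad F_\delta=\mathbb EB_1^\delta .$$
The pairs $(B^\delta_t,T_t)$ are i.i.d. with sub-Gaussian coordinates. Indeed, given $Y_t$ they are Lipschitz functions of Gaussians, and their law does not depend on $Y_t$. Also,
$$F_0=F(\tau_*),\qquad \frac{dF_\delta}{d\delta}\Big|_{\delta=0}=\mathrm{Err}_V(\tau_*).\tag{10}$$
Let $\mathcal H$ be generated by the tags, $V$ and $T$. Given $\mathcal H$, the variables $\xi_t(z)$ with $z\ne Z_t$ remain independent standard normals.

For a sequence $y$, let $J(y)=\{t:y_{(t)}\ne Z_t\}$. This set contains all positions with wrong tags. Each maximal interval of $J(y)$ starts with a wrong tag, and that tag lies in $k$ consecutive windows. Hence the interval has length at least $k$ or ends at $n$.

*Part 1.* For an interval $I$, consider assignments of tags to $I$, preceded by the true tags, for which all windows ending in $I$ are wrong. Let $\mathcal E_I$ be the event that one of them scores at least $\sum_{t\in I}T_t$ on $I$.

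If $I$ is a maximal interval of $J(\hat y)$, then $\mathcal E_I$ occurs. To see this, replace the tags of $\hat y$ in $I$ by the true ones. This makes every window ending in $I$ correct and changes no other window, and it cannot raise the score.

By Markov's inequality and a union bound over assignments, for $0<\kappa\le1$,
$$P(\mathcal E_I\mid\mathcal H)\le\min\Big\{1,\ e^{\tau_*\sum_{t\in I}(B_t^0-T_t)}\Big\}\le e^{\kappa\tau_*\sum_{t\in I}(B_t^0-T_t)} .$$
Since $\mathbb E(B_1^0-T_1)<0$, a small $\kappa$ gives $\psi:=\mathbb Ee^{\kappa\tau_*(B_1^0-T_1)}<1$. The expected number of wrong tags is at most
$$n\sum_{j\ge k}j\psi^j+\sum_{j\ge1}j\psi^j .$$
With $\kappa$ and the number $\tau_*$ held fixed, $\psi$ is continuous in the parameters. This proves Part 1.

*Part 2, upper bound on the score.* Let $\mathcal M(\delta)$ be the maximum score when every wrong tag receives a bonus $\delta$. The family $\mathcal J$ of possible sets $J(y)$ satisfies
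$$|\mathcal J|\le\sum_{i\le2n/k+2}\binom{n+1}i=e^{o(n)} .$$
Bound the maximum by a log-sum-exp, group the sequences by $J(y)$, and apply Jensen's inequality given $\mathcal H$. This yields
$$\mathbb E[\mathcal M(\delta)\mid\mathcal H]\le\frac{\ln|\mathcal J|}{\tau_*}+\max_{J\in\mathcal J}\Big(\sum_{t\in J}B_t^\delta+\sum_{t\notin J}T_t\Big).$$
For small $|\delta|$ we have $F_\delta>u_2$. Each sum then has mean at most $nF_\delta$ and variance proxy $O(n)$. The maximal inequality gives
$$\mathbb E\mathcal M(\delta)\le nF_\delta+o(n).\tag{11}$$

*Part 2, lower bound on the score.* Since $u_2>0$,
$$\mathcal M(0)\ge\Phi(\xi):=\max_y\sum_t\big[V_t(y_t)-V_t(Y_t)+v_2\xi_t(y_{(t)})\big].$$
Given $W_t=(Y_t,V_t)$ for all $t$, the function $\Phi$ is $v_2\sqrt n$-Lipschitz.

Fix $0<\tau<\tau_*$. Draw decoy tags $Y'_t\sim\operatorname{softmax}(\tau V_t)$, independently given $W$ and independently of $\xi$. Set
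$$\xi'_t(z)=\xi_t(z)+\tau v_2\,1[z=Y'_{(t)}].$$
Evaluating the maximum at the decoy sequence gives
$$\mathbb E\Phi(\xi')\ge n\big(C_V'(\tau)+\tau v_2^2\big).$$
The conditional entropy of $Y'_t$ given $W_t$ is $h(\tau)$, which exceeds $\tau^2v_2^2/2$ by (9). Lemma 8 therefore gives $\mathbb ED(P_{\xi'\mid W}\|Q)=o(n)$. Applying (3) given $W$, and then Jensen's inequality, we obtain $\mathbb E\Phi(\xi)\ge\mathbb E\Phi(\xi')-o(n)$.

Now let $\tau\uparrow\tau_*$. By (9), $C_V'(\tau_*)+\tau_*v_2^2=F(\tau_*)$, so
$$\mathbb E\mathcal M(0)\ge nF_0-o(n).\tag{12}$$

*Part 2, the risk.* Let $R$ be the risk of $\hat y$. Using $\hat y$ in the definition of $\mathcal M(\delta)$ gives $\mathbb E\mathcal M(\delta)\ge\mathbb E\mathcal M(0)+\delta nR$. By (11) and (12),
$$\limsup\,\delta R\le F_\delta-F_0$$
for small $\delta$ of either sign. Divide by $\delta$, let $\delta\to0$ from both sides, and use (10). This shows that $R\to\mathrm{Err}_V(\tau_*)$.

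Finally, $\mathbb E\max_y|\sum_t\xi_t(y_{(t)})|=O(n)$ by the maximal inequality, and likewise for $\eta$. Changing the parameters by $o(1)$ thus changes $\mathbb E\mathcal M(\delta)$ by $o(n)$. Inequalities (11) and (12), and hence the conclusion, are unaffected. ∎

### A.2. Proofs of the Theorems

**Proof of Theorem 1.** By Lemma 7(2), it suffices to bound the Bayes risk given $(U,G)$. Choose $\delta>0$ with $\rho/2<(1-\delta)H$. Let $J$ contain each position independently with probability $\delta$. Put $W_t=(U_t,Y_t)$ for $t\in J$, and $W_t=(U_t,*)$ otherwise.

The conditional entropy of $Y_t$ given $W_t$ is $(1-\delta)H$. Lemma 8 and (4) give
$$A(1+ne^{-ck})\ge\mathbb ED(P_{G\mid W}\|Q)\ge I(Y_J;G\mid U,J)\ge\delta\sum_tI(Y_t;G\mid U).$$
The middle inequality holds because the difference of its sides is $\mathbb ED(P_{G\mid U}\|Q)\ge0$. The Bayes risk given $U$ is $R_1$, so (5) completes the proof. ∎

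**Proof of Theorem 2.** In the limit (6), distinct sequences tie with probability zero. The risk of (1) therefore converges to the risk computed from (6).

The limiting simple scores have signal $s+\beta/K$ and independent noise of variance $s+\sigma^2/K$. Their risk tends to $R_1$.

For $\lambda<1$, the combined score is $U_t(\ell(z))+\lambda\sigma\bar G_t(\ell(z))+\theta\sigma G_t(z)$. Given the tags, these scores are Gaussian and independent across positions. Comparing means and covariances shows that they have the law (8), with
$$u_1=s+\frac{\lambda\beta}K,\qquad v_1^2=s+\frac{(1-\theta^2)\sigma^2}K,\qquad u_2=\theta\beta,\qquad v_2=\theta\sigma .$$
As $k\to\infty$, both $u_1$ and $v_1^2$ tend to $s$. For the limiting parameters, $F(\tau)<u_2$ is equivalent to
$$\sigma^2<\frac{2(\tau\theta\beta-C(\tau))}{\tau^2\theta^2},$$
and the same holds with both inequalities reversed. Thus $\gamma>\gamma_\lambda$ gives $F(\tau_*)<u_2$, and $\gamma<\gamma_\lambda$ gives $F(\tau_*)>u_2$. Parts 1 and 2 follow from Lemma 9. In Part 1, finitely many small values of $k$ are absorbed into $A$.

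For Part 3, note that
$$\frac{2(\tau\theta\beta-C(\tau))}{\tau^2\theta^2}\le\frac{2(\tau\theta\beta-H)}{\tau^2\theta^2}\le\frac{\beta^2}{2H}=\beta+\frac1{\gamma^*}.$$
Equality holds throughout exactly when $\tau=1$ and $\theta=2H/\beta$. The left side tends to $-\infty$ as $\tau\to0$ and to $0$ as $\tau\to\infty$, so a positive supremum is attained. Part 3 follows. ∎

**Proof of Theorem 3.** *Training error.* Consider the first training sentence. Lemma 7(1) applies to its scores under the class means of the other sentences.

Restoring the sentence multiplies the mean of class $z$ by $1-O_P(1/d)$ and adds $N_z^{-1}\sum_{i:Z_i=z}\mathbf x_i$, where the sum runs over this sentence. The added vector has norm $o_P(1)$. Its inner product with $\mathbf x_t$ tends to $\gamma^{-1}1[z=Z_t]$, because $\langle\mathbf x_i,\mathbf x_t\rangle/d\to1[i=t]$.

The limiting array is therefore (8) with $u_1=v_1^2=s$, $u_2=\beta+1/\gamma=\sigma^2$ and $v_2=\sigma$. Since $\sigma^2>\beta>2H$, we have $F(1)=H+\sigma^2/2<u_2$. Lemma 9(1) applies.

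*Test risk.* Because $\phi$ is Lipschitz, replacing $d/N_z$ by $1/\gamma$ changes $\mathbf w_z$ by $o_P(1)$ in norm. After this replacement, the coordinates of $(\sqrt d\,\bar{\mathbf x}_z)_z$ are i.i.d. copies of a centered Gaussian vector $(X_z)_z$ with
$$\mathbb EX_zX_{z'}=s\,1[\ell(z)=\ell(z')]+\sigma^2\,1[z=z'].$$
Write $\phi(X_z)=c_\phi X_z+\Psi_z$, where $c_\phi=\mathbb E[X_z\phi(X_z)]/\mathbb EX_z^2>0$. The remainder $\Psi_z$ is centered. By Gaussian regression, it is uncorrelated with every variable that is jointly Gaussian with $X_z$.

Remainders with different last tags are independent. Those with the same last tag are conditionally i.i.d. given their common unigram coordinate. Hence
$$\mathbb E\Psi_z\Psi_{z'}=\delta_1\,1[\ell(z)=\ell(z')]+\delta_2\,1[z=z']$$
for some $\delta_1,\delta_2\ge0$. The law of large numbers gives
$$\langle\mathbf w_z,\boldsymbol\mu_{z'}\rangle\to c_\phi\big(s\,1[\ell(z)=\ell(z')]+\beta\,1[z=z']\big),$$
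$$\langle\mathbf w_z,\mathbf w_{z'}\rangle\to c_\phi^2\,\mathbb EX_zX_{z'}+\mathbb E\Psi_z\Psi_{z'} .$$
After removing a constant and dividing by $c_\phi$, the scores thus converge to (8) with
$$u_1=s,\qquad v_1^2=s+\delta_1/c_\phi^2,\qquad u_2=\beta,\qquad v_2^2=\sigma^2+\delta_2/c_\phi^2 .$$

Here $V$ is $U$ plus independent centered noise, so $C_V\ge C$ by Jensen's inequality. If $\gamma<\gamma_0$, then for every $\tau$,
$$F(\tau)\ge C(\tau)/\tau+\tau\sigma^2/2>\beta .$$
By Lemma 9(2), the limiting risk is $\mathrm{Err}_V(\tau_*)$. This is the error of a randomized rule based on $U$ that gives every tag positive probability, so it exceeds $R_1$. ∎

**Proof of Theorem 4.** Theorem 2(3) gives $\gamma_0>\gamma^*$, because $\lambda^*>0$. Write $H_0=\ln q$, and recall that $H<H_0$.

If $\beta<H_0+H$, take $\tau=1$ in (2). This gives $1/\gamma_0\ge\beta-2H$, and hence
$$\gamma_0/\gamma^*\le\beta/(2H)<H_0/H.$$

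If $\beta\ge H_0+H$, take $\tau=2H_0/(\beta+H_0-H)\le1$. Convexity gives $C(\tau)\le(1-\tau)H_0+\tau H$, so
$$\frac1{\gamma_0}\ge\frac{(\beta+H_0-H)^2}{2H_0}-\beta=\frac{\beta(\beta-2H)+(H_0-H)^2}{2H_0}>\frac H{H_0}\cdot\frac1{\gamma^*}.$$

For sharpness, Jensen's inequality gives
$$C(\tau)\ge H_0+\tau\,\mathbb E\Big[\frac1q\sum_yU(y)-U(Y)\Big]\ge H_0-\tau s .$$
Thus $1/\gamma_0\le\Sigma_0\le(\beta+s)^2/(2H_0)$, and
$$\frac{\gamma_0}{\gamma^*}\ge\frac{H_0}H\cdot\frac{\beta(\beta-2H)}{(\beta+s)^2}.$$
The last factor tends to $1$ as $\beta\to\infty$. ∎

**Proof of Corollary 6.** For $\lambda=0$, equation (9) gives $\tau_*^2\le2\ln q/\sigma^2\le2\ln q/\beta$. As $\beta\to\infty$, it follows that $\mathrm{Err}(\tau_*)\to\mathrm{Err}(0)=1-1/q$, uniformly in $\gamma$. The claims now follow from Theorems 2 and 3. ∎

## Appendix B. Decoding with Pruning

**Proof of Theorem 5.** Ties in the lists and in the maximization have probability zero under (6). We may therefore work with the limiting scores.

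Up to scaling, $f_t$ has the law of $U$ with $s$ replaced by
$$s_k=\frac{(s+\beta/K)^2}{s+\sigma^2/K}\to s .$$
Let $p_t$ be the posterior of $Y_t$ given $f_t$. The variables $-\ln p_t(Y_t)$ are i.i.d., nonnegative and uniformly sub-Gaussian, with mean tending to $H$. The Bayes risk given $f$ tends to $R_1$. Ranking windows by their summed simple scores is the same as ranking them by their posterior probability given $f$.

*Part 1.* We first show that $P(Z_t\in\mathcal L_t)\to0$, uniformly for $t\ge k$.

Under tag pruning, the true tags survive independently, each with probability bounded away from $1$. The claim follows.

Under window pruning, the listed windows of posterior at most $e^{-k(H-\epsilon/2)}$ have total posterior mass at most $e^{-k\epsilon/2}$. Hence
$$P(Z_t\in\mathcal L_t)\le e^{-k\epsilon/2}+P\Big(\sum_{i=t-k+1}^t-\ln p_i(Y_i)<k(H-\epsilon/2)\Big)\to0 .$$
Under either rule, $|\mathcal L_t|\le K/2$ for large $k$.

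Let $\Pi$ be the orthogonal projection that subtracts from each window's entry the average over windows with the same last tag. By (6),
$$g_t(z)-f_t(\ell(z))=\sigma(\Pi G_t)(z).$$
The pruned decoder is therefore a function of $f$ and of the restrictions $O_t=(\Pi G_t)|_{\mathcal L_t}$. Given the tags, $\Pi G$ is independent of $f$. Given the tags and $f$, the lists are fixed and the $O_t$ are independent Gaussian vectors.

Compare the conditional law of $O_t$ with the centered Gaussian law of the same covariance, which depends only on $f$. By data processing, their divergence is at most $\|\mathbf v\|^2/2$ for any vector $\mathbf v$ such that $(\Pi\mathbf v)|_{\mathcal L_t}$ equals the mean of $O_t$.

One choice puts mass $\sqrt\rho$ on $Z_t$, and gives the bound $\rho/2$. If $Z_t\notin\mathcal L_t$, we may instead spread this mass evenly over the unlisted windows with last tag $Y_t$. This changes neither the listed entries nor the group averages. There are at least $K/2$ such windows, so the bound becomes $\rho/K$. Consequently,
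$$I(Y;O\mid f)\le\sum_{t=1}^n\Big(\frac\rho2P(Z_t\in\mathcal L_t)+\frac\rho K\Big)=o(n),$$
where $k=o(n)$ handles the first $k-1$ positions. Inequalities (4) and (5) show that the risk is at least $R_1-o(1)$.

*Part 2.* At most $M$ windows have posterior at least $e^{-k(H+\epsilon)}$, so all such windows are listed. A Chernoff bound for a sum of at most $k$ variables $-\ln p_i(Y_i)$ gives $P(Z_t\notin\mathcal L_t)\le e^{-ck}$ for large $k$. The true sequence is therefore feasible with probability at least $1-ne^{-ck}$.

On this event, the replacement used in the proof of Lemma 9(1) preserves feasibility, since every window of the modified sequence is either a true window or a window of $\hat y$. That proof applies without change. If $\gamma>\gamma_\lambda$, the risk is at most
$$A(1/n+e^{-ck})+ne^{-ck},$$
which tends to zero because $\ln n=o(k)$. ∎
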